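# Diagonalizing Multi-channel State-space Models with Uniform Frequency Error, Independently of the State Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturb-then-diagonalize (PTD) method replaces the state matrix of a state-space model by a nearby matrix with well-conditioned eigenvectors. It is useful when the transfer function barely changes, and its existing guarantees deteriorate with the number of states $n$. We remove the dependence on $n$. For every lossless system with $m$ channels, a complex perturbation of the state matrix alone changes the transfer function by at most $\epsilon$ at every frequency, preserves stability, and brings the eigenvector condition number below $C_m\epsilon^{-Cm}$. Consequently, every stable system is uniformly close to a diagonal system of the same order whose modal gains are bounded in terms of the accuracy, the number of channels and the system's gain. For one channel, the bound improves to $C_\gamma\epsilon^{-1-\gamma}$ for every $\gamma>0$, and HiPPO shows that the exponent $1$ is optimal. We also prove that every $m\times m$ inner function is a uniform limit of inner functions whose determinants are finite products of interpolating Blaschke products. This is a matrix form of an approximation problem of Garnett and Jones. In the scalar case we obtain interpolating Blaschke products with the optimal exponent in the separation constant. The results are existence theorems.

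## 1 Introduction

A state-space model (SSM) is built from linear systems
$$x'=Ax+Bu,\qquad y=Cx+Du.$$
The S4D [3] and S5 [4] models require $A$ to be diagonal, while the HiPPO matrix [2] that motivates their initialization has exponentially ill-conditioned eigenvectors. Yu, Nigmetov, Morozov, Mahoney and Erichson [1] showed that the usual diagonal substitute has a large error at certain frequencies. They proposed diagonalizing $A+E$ for a small $E$ instead. Two quantities then matter: the uniform error in the transfer function and the eigenvector condition number of $A+E$.

In [1], these quantities are estimated separately. The condition number is bounded by $O(n^{3/2}\|A\|/\|E\|)$, using the solution of Davies' conjecture [5] by Banks, Kulkarni, Mukherjee and Srivastava [6]. Real and deterministic forms of this regularization are also known [7, 8]. The transfer function error is bounded through the resolvent. For HiPPO, these estimates give a condition number of order $n^{7/2}(\log n)/\epsilon$ at error $\epsilon$. For other systems, the bound also depends on how close the poles are to the imaginary axis.

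A bound independent of $n$ and of the time scales leads to a classical question. A one-channel lossless system is a finite Blaschke product, and its eigenvectors are well conditioned exactly when its zeros form a good interpolating sequence. Garnett and Jones [9, 10] asked whether interpolating Blaschke products are uniformly dense in the inner functions. Jones [10] approximated by their ratios. Marshall and Stray [11] and Garnett and Nicolau [12] approximated by their linear combinations. Hjelle and Nicolau [13] approximated the modulus of an inner function, and Nicolau and Suárez [14] constructed paths to such products up to invertible factors. Multi-channel models such as S5 call for a quantitative, matrix-valued answer.

**Contribution.**

1. We show that PTD can be carried out for every lossless system with $m$ channels, with uniform error $\epsilon$ and condition number $C_m\epsilon^{-Cm}$ (Theorem 2). No states are added, and only $A$ changes. This yields diagonal approximations of arbitrary stable systems (Corollary 1).
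2. For one channel, we determine the optimal exponent, which is $1$ (Theorem 3). For HiPPO, this gives condition number $C_\gamma\epsilon^{-1-\gamma}$ for all $n$, with one perturbation that serves every output matrix (Corollary 2).
3. We prove a matrix form of the Garnett–Jones approximation, and a scalar form with the optimal exponent (Theorem 4).

## 2 Preliminaries and notation

From here on, $C$ and $c$ are positive absolute constants, and subscripts indicate dependence on parameters. We write $\ell=\log(1/\epsilon)$. The spaces $H^2$ and $H^\infty$ are taken on $\mathbb C_+=\{\operatorname{Re}z>0\}$. For a rational matrix function $F$, we let $F^*$ be the rational function that equals its adjoint on the imaginary axis. We write $\kappa_{\rm eig}(A)$ for the least condition number of an eigenvector matrix of $A$.

**Geometry.** Put
$$k_w(z)=\frac1{z+\bar w},\quad b_w(z)=\frac{z-w}{z+\bar w},\quad \rho(z,w)=|b_w(z)|,\quad g=-\log\rho,$$
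$$h(z,w)=1-\rho(z,w)^2=\frac{4\operatorname{Re}z\operatorname{Re}w}{|z+\bar w|^2}.$$
Distances and discs refer to the metric $\rho$, unless we specify the hyperbolic metric $|dz|/\operatorname{Re}z$. For a finite multiset $Z\subset\mathbb C_+$, let $\nu(z,r)$ count its points in the closed disc of radius $r$ about $z$. For $t\ge1$, define
$$W_t(z)=\sum_{\zeta\in Z}\min(g(z,\zeta),t)=\int_0^t\nu(z,e^{-u})\,du,$$
$$\operatorname{Car}(Z)=\sup_z\sum_{\zeta\in Z}h(z,\zeta),\qquad \delta(Z)=\min_{\zeta\in Z}\prod_{\zeta'\in Z\setminus\{\zeta\}}\rho(\zeta,\zeta').$$
We have
$$h/2\le\min(g,t)\le 2th,\qquad\text{so}\qquad \operatorname{Car}(Z)\le2\sup W_t.\tag{1}$$
In each variable, $\log h$ and $\log\min(g,t)$ are Lipschitz in the hyperbolic metric, with constants $1$ and $C_t$.

**Systems.** Fix $B\in\mathbb C^{n\times m}$. A matrix $A$ is *Hurwitz* if its eigenvalues $\lambda_l$ have negative real parts. For such $A$, set $Z(A)=\{-\bar\lambda_l\}$ and
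$$G_A(s)=I-B^*(s-A)^{-1}B,\qquad \mathcal O_Ax=B^*(s-A)^{-1}x,\qquad \mathcal R_Ar=r(s-A)^{-1}B.$$
The operators $\mathcal O_A$ and $\mathcal R_A$ send columns and rows into $H^2$. We apply them to matrices column by column and row by row.

The pair $(A,B)$ is *lossless* if $A$ is Hurwitz and $A+A^*+BB^*=0$. We use the following standard facts about lossless pairs [15, 18]. The function $\Theta=G_A$ is inner, that is, unitary on the axis, and $\det\Theta=\prod_{w\in Z(A)}b_w$. Every rational inner function arises this way, up to a constant unitary factor. The operators $\mathcal O_A$ and $\mathcal R_A$ are isometries. The range of $\mathcal O_A$ is $K_\Theta=H^2\ominus\Theta H^2$, which contains every function $k_w(I-\Theta\,\Theta(w)^*)u$. Direct computation gives
$$\Theta\,(\mathcal R_AY^*)^*=-\mathcal O_AY,\qquad(\mathcal O_AX)^*\,\Theta=-\mathcal R_AX^*.\tag{2}$$

Let $(A_H,B_H)$ be the single-input HiPPO-LegS pair of [1]. Then $(A_H+\frac12I,\sqrt2B_H)$ is lossless, with $Z=\{j-\frac12:1\le j\le n\}$.

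**Separation controls conditioning.** Let $\delta=\delta(Z(A))>0$. The Gram matrix $\Gamma$ of the normalized kernels $k_w$, $w\in Z(A)$, satisfies $\|\Gamma\|\le C\log(e/\delta)$ and $\|\Gamma^{-1}\|\le\delta^{-2}\|\Gamma\|$ [9, 15]. The operator $\mathcal O_A$ sends eigenvectors to these kernels times constant vectors. By the Schur product theorem, the normalized images obey the same Gram bounds. Hence, if the singular values of $\mathcal O_A$ lie in $[\frac12,2]$,
$$\kappa_{\rm eig}(A)\le C\delta^{-1}\log(e/\delta).\tag{3}$$
Also, $G_A^*\prod_{w\in Z(A)}b_w$ is analytic on $\mathbb C_+$ and has norm $\|G_A\|_\infty$. Evaluating it at $-\bar\lambda_l$ gives
$$\|\operatorname{Res}_{\lambda_l}G_A\|\le2\delta^{-1}|\operatorname{Re}\lambda_l|\,\|G_A\|_\infty.\tag{4}$$

## 3 Theory of perturbations with small frequency error

In this section, we show that a perturbation with small frequency error can thin out the spectrum of any lossless system. All proofs are in the Appendix.

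### 3.1 A norm for the perturbation

For Hurwitz $A$, define
$$\|E\|_A=\inf\{\|\mathcal O_AX\|_\infty\|\mathcal R_AY^*\|_\infty:\ E=XY^*\},$$
where $X$ and $Y$ may have any number of columns. Concatenating balanced factorizations shows that this is a seminorm. It is upper semicontinuous in $A$. The *length* of a piecewise smooth path $A_t$ is $\int\|\dot A_t\|_{A_t}dt$.

**Lemma 1.** *Along a path of Hurwitz matrices that starts at a lossless $A$ and has length at most $\lambda\le1/8$,*
$$\|A_t-A\|\le16\lambda\|A\|,\quad\|G_{A_t}-G_A\|_\infty\le\lambda,\quad\|\mathcal O_{A_t}-\mathcal O_A\|\le2\lambda,\quad \|\mathcal R_{A_t}-\mathcal R_A\|\le2\lambda.$$
*If the parameter interval is half-open, the path converges to a Hurwitz matrix.*

Our paths are flows of vector fields. Suppose that each matrix in an open set has a nonempty convex set of admissible directions, and that each admissible direction stays admissible nearby. A partition of unity then gives a smooth field of admissible directions. We call this *smooth selection*.

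### 3.2 Interpolation by short perturbations

A system with several channels may be singular in only one direction at each point, and this direction may vary from point to point. The next lemma interpolates using only the prescribed directions.

**Lemma 2.** *Let $S=\{w_1,\dots,w_N\}$ have $\delta(S)\ge\delta$. Let $X_l\in\mathbb C^{k\times d_l}$ have orthonormal columns, and let $J_l$ be the inclusion of the $l$th block into $\bigoplus_i\mathbb C^{d_i}$. For $0<\tau\le1$, there is a function $P=\sum_lk_{w_l}X_lC_l$, with constant matrices $C_l$, such that*
$$\|P\|_\infty\le\frac4{\tau\delta^2},\qquad\|X_l^*P(w_l)-J_l^*\|\le\tau\quad\text{for all }l.$$

We obtain $P$ by averaging random divisors of a matrix Blaschke product. Multiplying two such functions gives two kinds of perturbation. The first prescribes values and preserves losslessness. The second moves poles.

**Lemma 3.** *Let $(A,B)$ be lossless, $\Theta=G_A$, and $\delta(\{w_l\})\ge\delta$. Let $U_l,V_l\in\mathbb C^{m\times d_l}$ have orthonormal columns. Suppose that*
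$$\|U_l^*\Theta(w_l)\|,\quad\|\Theta(w_l)V_l\|,\quad\operatorname{Re}w_l\,\|U_l^*\Theta'(w_l)V_l\|$$
*are all at most $\sigma\le c\delta^{10}$. Then there is a skew-Hermitian $E$ with $\|E\|_A<C\delta^{-4}$ such that the derivative $\dot\Theta$ of $G_A$ in the direction $E$ satisfies $\|U_l^*\dot\Theta(w_l)V_l-I\|<1/2$ for all $l$.*

**Lemma 4.** *Let $A$ be Hurwitz, with $\mathcal O_A$ and $\mathcal R_A$ injective, $\|G_A\|_\infty\le2$ and $\delta(Z(A))\ge1/2$. Any eigenvalue velocities with $|\dot\lambda_l|\le|\operatorname{Re}\lambda_l|$ are produced by a direction $E$ with $\|E\|_A<C$.*

### 3.3 Thinning the spectrum

**Theorem 1.** *Fix $m$, $0<\alpha\le1/50$ and $t_0\ge1$. For all sufficiently small $\epsilon$, there is $T\in[c\alpha\ell,\ell/5]$ with the following property. Every lossless $A$ with $m$ channels, of any size, is joined by a lossless path of length at most $\epsilon$ to a matrix whose set $Z$ satisfies*
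$$\sup W_{t_0}\le(1+9\alpha)m\ell,\qquad\sup W_T\le C_{\alpha,t_0}\,m\ell.\tag{5}$$

The first bound limits the density of the spectrum across all time scales. The second limits the number of eigenvalues in a very small disc. The proof rests on the fact that a failure of (5) can be detected on a sparse set.

**Lemma 5.** *With these parameters, suppose that $\mathcal F\subset\mathbb C_+$ meets every disc of radius $\epsilon^{1/5}$. One can assign to each finite multiset $Z$ a finite set $S(Z)\subset\mathcal F$ so that:*

- *(a) $S(Z)$ is nonempty if $Z$ violates (5);*
- *(b) $W_T\ge(1+6\alpha)m\ell$ on $S(Z)$;*
- *(c) $\delta(S(Z))\ge\epsilon^\alpha$;*
- *(d) as $Z$ ranges over the $n$-point multisets in a compact set, only finitely many points are selected, and each set $\{Z:w\in S(Z)\}$ is closed.*

Given a candidate transfer function $f$, we select test points from the zeros of $\det f$. Using Lemma 3, we perturb the original system so that its determinant is not small at those points. This defines a continuous map on the set of candidates. At a fixed point, the determinant would be both small and not small at each test point. So there are no test points, and (5) holds.

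## 4 Perturbing and diagonalizing independently of the state size

### 4.1 Any number of channels

**Theorem 2.** *Let $(A,B)$ be lossless with $m$ channels and any number of states, and let $0<\epsilon\le1/2$. There is a complex matrix $E$ such that $A+E$ is Hurwitz,*
$$\|E\|\le\epsilon\|A\|,\qquad\|G_{A+E}-G_A\|_\infty\le\epsilon,\qquad\|\mathcal R_{A+E}-\mathcal R_A\|\le\epsilon,\tag{6}$$
*and*
$$\delta(Z(A+E))\ge c_m\epsilon^{Cm},\qquad\kappa_{\rm eig}(A+E)\le C_m\epsilon^{-Cm}.$$

The last inequality in (6) says that, for every output row, the convolution kernel changes by a relative $L^2$ error of at most $\epsilon$. To prove the theorem, we apply Theorem 1, factor the system into a cascade, and separate the poles with Lemma 4.

An arbitrary realization can be ill conditioned merely because of its coordinates. For general systems we therefore bound the gain of each mode, which does not depend on coordinates.

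**Corollary 1.** *Let $G$ be a stable proper $p\times q$ transfer function of McMillan degree $n$. Put $m=p+q$, and let $0<\epsilon\le1/2$. There is a stable diagonal system*
$$\tilde G(s)=D+\sum_{l=1}^n\frac{u_lv_l^*}{s-\lambda_l}$$
*such that*
$$\|\tilde G-G\|_\infty\le\epsilon\|G\|_\infty,\qquad\frac{\|u_l\|\|v_l\|}{|\operatorname{Re}\lambda_l|}\le C_m\epsilon^{-Cm}\|G\|_\infty\quad\text{for all }l.$$

### 4.2 The optimal exponent for one channel

**Theorem 3.** *(a) If $m=1$, then for every $\gamma>0$, Theorem 2 holds with $\kappa_{\rm eig}(A+E)\le C_\gamma\epsilon^{-1-\gamma}$.*

*(b) Let $(A,B)=(A_H+\frac12I,\sqrt2B_H)$. Every Hurwitz $\tilde A$ with $\|\mathcal R_{\tilde A}-\mathcal R_A\|\le\epsilon\le1/2$ satisfies*
$$\kappa_{\rm eig}(\tilde A)\ge\tfrac1{12}\min\{\epsilon^{-1},(6/5)^{n/2}\}.$$

For part (a), we replace the cascade step by a maximization problem. Its second-order conditions bound the sensitivity of every eigenvalue.

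**Corollary 2.** *For every $n$, $\gamma>0$ and $0<\epsilon\le1/2$, there is $E$ such that $A_H+E$ is Hurwitz, $\kappa_{\rm eig}(A_H+E)\le C_\gamma\epsilon^{-1-\gamma}$, and*
$$\sup_{\omega\in\mathbb R}\|(i\omega-A_H-E)^{-1}B_H-(i\omega-A_H)^{-1}B_H\|\le\epsilon.$$

## 5 Implications and discussion

Since the bounds do not involve $n$, they pass to infinite-dimensional systems. The quantities $\operatorname{Car}$ and $\delta$ are conformally invariant and extend to infinite sequences.

**Theorem 4.** *Let $\Theta$ be an $m\times m$ inner function on the unit disc, and let $0<\epsilon\le1/2$.*

*(a) There is an inner $\tilde\Theta$ with $\|\tilde\Theta-\Theta\|_\infty\le\epsilon$ whose determinant is a Blaschke product with zero set $Z$ satisfying $\operatorname{Car}(Z)\le C_m\log(1/\epsilon)$.*

*(b) If $m=1$, then for every $\gamma>0$ one can take $\tilde\Theta$ to be an interpolating Blaschke product with $\delta(Z)\ge c_\gamma\epsilon^{1+\gamma}$. No exponent smaller than $1$ is possible.*

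The condition $\operatorname{Car}(Z)<\infty$ means that $Z$ is a finite union of interpolating sequences [15].

Our results have three limitations. The perturbations are complex and come from a fixed point theorem, so we claim no efficient algorithm. For $m\ge2$, the exponent $Cm$ may be far from optimal. Finally, the last step of Theorem 2 need not preserve losslessness, which is why Theorem 4(a) gives a finite union of interpolating sequences rather than a single one.

# Appendix

Appendices A–C prove the lemmas. Appendices D–G prove the four theorems and their corollaries, in order.

## A Proof of Lemma 1

Suppose that $A$ is Hurwitz and that the singular values of $\mathcal O_A$ and $\mathcal R_A$ are at least $1/2$. Write $E=XY^*$, $P=\mathcal O_AX$ and $Q=\mathcal R_AY^*$. Let $\Sigma$ solve $A\Sigma+\Sigma A^*+XX^*=0$.

The Hankel operator of $P$ has norm at most $\|P\|_\infty$. It is the reachability map of $(A,X)$, of norm $\|\Sigma\|^{1/2}$, followed by $\mathcal O_A$. Therefore
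$$\|\Sigma\|^{1/2}\le2\|P\|_\infty,\qquad\|X\|^2\le2\|A\|\|\Sigma\|\le8\|A\|\|P\|_\infty^2.$$
The same argument applies to $Y$, so $\|E\|\le8\|A\|\|E\|_A$.

In the direction $E$, the derivative of $G_A$ is $-PQ$. The derivative of $\mathcal R_Ar$ is $r(s-A)^{-1}XQ$, whose $H^2$ norm is at most $\|r\|\|\Sigma\|^{1/2}\|Q\|_\infty$. Thus $\mathcal R_A$, and likewise $\mathcal O_A$, has derivative of norm at most $2\|E\|_A$. Along the path, the singular values start at $1$ and move by at most $1/4$, so these estimates remain valid. Integration, with $e^{8\lambda}-1\le16\lambda$, gives the stated bounds.

On a half-open interval, the estimates show that $A_t\to A_*$ and that $\mathcal O_{A_t}$ converges to an injective map into $H^2$. This map sends an eigenvector $x$ of $A_*$ with eigenvalue $\lambda_*$ to $B^*x/(s-\lambda_*)$. That function is a nonzero element of $H^2$, so $\operatorname{Re}\lambda_*<0$. ∎

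## B Proofs of Lemmas 2–4

### B.1 Proof of Lemma 2

For $\sigma\subset\{1,\dots,N\}$, let $\Phi_\sigma$ be the rational inner function with $\Phi_\sigma(\infty)=I$ and
$$\Phi_\sigma H^2=\{f:X_j^*f(w_j)=0\text{ for }j\in\sigma\}.$$
It is unique by the Beurling–Lax theorem. It can be built in any order by the rule
$$\Phi_{\sigma\cup j}=\Phi_\sigma\,(I-(1-b_{w_j})\Pi),\tag{7}$$
where $\Pi$ is the orthogonal projection onto the range of $\Phi_\sigma(w_j)^*X_j$. The columns of $\Phi_\sigma-I$ lie in $K_{\Phi_\sigma}$, which is spanned by the columns of $k_{w_j}X_j$, $j\in\sigma$. For distinct $i,j\notin\sigma$, (7) gives
$$\|\Phi_\sigma(w_i)^{-1}\|\le\delta^{-1},\qquad\|\Phi_\sigma(w_i)^{-1}-\Phi_{\sigma\cup j}(w_i)^{-1}\|\le\delta^{-1}|1-b_{w_j}(w_i)|.\tag{8}$$

Choose $\sigma$ at random, omitting each index independently with probability $t=\tau^2\delta^2/4$. Put
$$\eta_i=\frac{\mathbf 1_{i\notin\sigma}-t}{\sqrt{t(1-t)}},\qquad c_i=\Phi_{\sigma\setminus i}(w_i)^{-1}X_i,\qquad R=(\eta_1c_1,\dots,\eta_Nc_N).$$
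Since $c_i$ is independent of $\eta_i$, we have $\mathbb ER=0$.

We estimate $\mathbb ER^*R$ as in the discrete Skorokhod isometry [19]. Its diagonal blocks have norm at most $\delta^{-2}$. For $i\ne j$, condition on all the other indices. Then $c_i$ depends only on $\eta_j$, and $c_j$ only on $\eta_i$, so the expectation factors. By (8),
$$\|\mathbb E\,\eta_i\eta_jc_i^*c_j\|\le t\delta^{-2}|1-b_{w_j}(w_i)||1-b_{w_i}(w_j)|=t\delta^{-2}h(w_i,w_j).$$
Since $\sum_{j\ne i}h(w_i,w_j)\le2\log(1/\delta)$, the Schur test gives $\|\mathbb ER^*R\|\le2\delta^{-2}$. By Cauchy–Schwarz, every random contraction $M$ satisfies
$$\|\mathbb E\,MR\|\le\sqrt2/\delta.\tag{9}$$
The same proof gives (9) conditionally on $l\notin\sigma$, with the $l$th block of $R$ deleted.

Define $P(z)=(t(1-t))^{-1/2}\,\mathbb E[\Phi_\sigma(z)R]$. It has the required form because $\mathbb ER=0$, and (9) gives $\|P\|_\infty\le2/(\delta\sqrt t)=4/(\tau\delta^2)$.

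When $l\in\sigma$, we have $X_l^*\Phi_\sigma(w_l)=0$. Hence
$$X_l^*P(w_l)=\sqrt{t/(1-t)}\ \mathbb E[X_l^*\Phi_\sigma(w_l)R\mid l\notin\sigma].$$
The $l$th block is exactly $I$. By (9), the other blocks together have norm at most $2\sqrt t/\delta=\tau$. ∎

### B.2 Proof of Lemma 3

The directions $U_l$ are only approximate null directions. We obtain exact elements of $K_\Theta$ by working in $\mathbb C^{2m}$.

Let $X_l$ be the isometric polar factor of
$$\begin{pmatrix}U_l\\ \sigma^{-1/2}\Theta(w_l)^*U_l\end{pmatrix}.$$
It is within $2\sqrt\sigma$ of $\binom{U_l}0$. Apply Lemma 2 with $\tau=1/8$, and put $M=32\delta^{-2}$. The resulting function has blocks $P_1$ and $\sigma^{-1/2}P_2$, where
$$P_1=\sum k_{w_l}U_lC_l,\quad P_2=\sum k_{w_l}\Theta(w_l)^*U_lC_l,\quad\|P_1\|_\infty\le M,\quad\|P_2\|_\infty\le\sqrt\sigma M.$$
Thus $P=P_1-\Theta P_2$ has columns in $K_\Theta$, so $P=\mathcal O_AX$ for some $X$. Moreover,
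$$\|P\|_\infty\le2M,\qquad\|U_l^*P(w_l)-J_l^*\|\le\tfrac18+3\sqrt\sigma M\le\tfrac17.$$
The transposed construction gives $Q=\mathcal R_AY^*$ with $\|Q\|_\infty\le2M$ and $\|Q(w_l)V_l-J_l\|\le1/7$.

Take $E=YX^*-XY^*$. By (2), the functions $\Theta Q^*$ and $P^*\Theta$ are analytic, $\|E\|_A\le8M^2$, and
$$\dot\Theta=PQ-(\Theta Q^*)(P^*\Theta).$$
The first term satisfies $\|U_l^*(PQ)(w_l)V_l-I\|\le15/49$.

For the second term, let $F=P^*\Theta V_l$ and $b=\prod_jb_{w_j}$. The functions $bP_1^*$ and $bP_2^*$ are analytic, with norms at most $M$ and $\sqrt\sigma M$. Differentiating $bF=(bP_1^*)\Theta V_l-bP_2^*V_l$ at $w_l$ gives
$$b'F=(bP_1^*)'\,\Theta V_l+(bP_1^*)\,\Theta'V_l-(bP_2^*)'V_l\qquad\text{at }w_l.$$
Here $(bP_1^*)(w_l)$ is a scalar multiple of $C_l^*U_l^*$. Also, $2\operatorname{Re}w_l\,|b'(w_l)|\ge\delta$. The hypotheses and Cauchy's estimate now give $\|F(w_l)\|\le6\sqrt\sigma M/\delta$. So the second term contributes at most $12\sqrt\sigma M^2/\delta$, which is less than $1/7$ when $c$ is small. ∎

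### B.3 Proof of Lemma 4

Let $x_l,y_l$ be right and left eigenvectors with $y_l^*x_l=1$, and put $w_l=-\bar\lambda_l$. Write $B^*x_l=\alpha_lu_l$ and $y_l^*B=\beta_lv_l^*$, with unit vectors $u_l,v_l$ and $\alpha_l,\beta_l>0$. By (4), $\alpha_l\beta_l\le8\operatorname{Re}w_l$.

Let $\Phi$ be the full product in B.1 for the data $(w_l,u_l)$. Taking $l$ last in (7) shows that the residue of $\Phi^{-1}$ at $w_l$ is $a_l\tilde v_lu_l^*$, where $\tilde v_l$ is a unit vector with $\Phi(w_l)\tilde v_l=0$ and $|a_l|\ge2\operatorname{Re}w_l$.

By the transpose of Lemma 2, there is a function $\tilde Q$ with rows in the span of the $k_{w_l}\tilde v_l^*$ such that $\|\tilde Q\|_\infty\le C$ and $\|\tilde Q(w_l)\tilde v_l-e_l\|\le1/8$. The function $P=-\Phi\tilde Q^*$ is analytic and has columns in $K_\Phi$. So $P=\sum k_{w_l}u_lC_l$, and comparing residues in $P^*=-\tilde Q\Phi^{-1}$ gives
$$\|C_l/\bar a_l-e_l^*\|\le1/8.$$
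In the same way, we find $Q=\sum k_{w_l}D_lv_l^*$ with $\|Q\|_\infty\le C$ and $\|D_l/a_l'-e_l\|\le1/8$, where $|a_l'|\ge2\operatorname{Re}w_l$.

Put $X=\sum x_lC_l/\alpha_l$ and $Y^*=\sum D_ly_l^*/\beta_l$, so that $P=\mathcal O_AX$ and $Q=\mathcal R_AY^*$. For $E=X\operatorname{diag}(\xi)Y^*$, we have $\|E\|_A\le C\|\xi\|_\infty$ and
$$\dot\lambda_l=y_l^*Ex_l=\frac{\bar a_la_l'}{\alpha_l\beta_l}\,(\xi_l+(K\xi)_l),$$
where $K$ is linear and has norm at most $17/64$ on $\ell^\infty$. The prefactor has modulus at least $\operatorname{Re}w_l/2$. Inverting $I+K$ gives the prescribed velocities with $\|\xi\|_\infty\le4$. ∎

## C Proof of Lemma 5

We select a set $S_1$ when the first bound in (5) fails, and a set $S_2$ when the second does. For $S_1$, the idea is to start at the maxima of the potential and move toward the imaginary axis. This divides the Carleson constant by a large factor. The potential stays nearly maximal unless many points of $Z$ are nearby, and such places are sparse already.

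Write $W=W_{t_0}$, $L=\sup W$ and $\Lambda=(1+9\alpha)m\ell$. Choose $t_*=t_*(\alpha,t_0)\ge2$ so that $W(z')\ge(1-\alpha)W(z)$ whenever $\rho(z,z')\le2e^{-t_*}$. Constants $C_*$ depend only on $\alpha$ and $t_0$.

The *levels* are $t_*,4t_*,16t_*,\dots,T$, where $T$ is the last such number below $c_0\alpha\ell$ and $c_0$ is a small absolute constant. Choose nested sets $\mathcal N_t\subset\mathcal F$, each maximal $e^{-t}$-separated in $\mathcal F$. Every point of $\mathbb C_+$ is within $2e^{-t}$ of $\mathcal N_t$. Let $\mathcal N=\mathcal N_{t_*}$, and fix for each $z$ a point $[z]\in\mathcal N$ within $2e^{-t_*}$ of it.

**Moving toward the axis.** For $0<s\le1$, put $z^{(s)}=s\operatorname{Re}z+i\operatorname{Im}z$. Since $h(z^{(s)},\zeta)\ge s\,h(z,\zeta)$, (1) gives
$$W(z^{(s)})\ge sW(z)/(4t_0).\tag{10}$$
For $Y\subset\mathcal N$, we claim that
$$\operatorname{Car}(Y^{(s)})\le4s\operatorname{Car}(Y)+C_*.\tag{11}$$
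Fix $z$ and put $x=\operatorname{Re}z$. If $\operatorname{Re}w\le x$, then $h(z,w^{(s)})\le4s\,h(z,w)$. For the other points, divide each strip $u\le\operatorname{Re}w<2u$, where $u=2^jx$ and $j\ge0$, into squares of side $u$. Each square holds at most $C_*$ points of $\mathcal N$. So the strip contributes at most
$$C_*\left(\frac{xsu}{(x+su)^2}+\frac{sx}u\right).$$
The sum over $j$ is at most $C_*$, which proves (11).

**The set $S_1$.** Put $S_1=\emptyset$ if $L<\Lambda$. Otherwise, let $Y$ consist of the points of $\mathcal N$ within $2e^{-t_*}$ of a maximizer of $W$. Away from the closed discs of radius $e^{-t_0}$ about $Z$, the function $W$ is harmonic and not locally constant. Every maximizer therefore lies in one of these discs. It follows that $\operatorname{Car}(Y)\le C_*L$.

For a small constant $\tau$, set
$$Y_1=\{w\in Y:W(w^{(\tau)})\ge(1-\alpha)L\},\qquad Y_2=\{w\in Y:W(w^{(\tau)})\le(1-\alpha)L\}.$$
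We claim that $\operatorname{Car}(Y_2)\le C_\tau$, where $C_\tau$ depends only on $\tau,\alpha,t_0$.

Take $w\in Y_2$ and a nearby maximizer $z$. Put $R=\log(1/\tau)+2$. Let $\nu$ count the points of $Z$ within hyperbolic distance $R+1$ of $z$, and let $W^{\rm far}$ be the part of $W$ due to the remaining points. On the hyperbolic disc of radius $R$ about $z$, the function $L-W^{\rm far}$ is harmonic and nonnegative. Its value at $z$ is at most $t_0\nu$. Harnack's inequality gives
$$\alpha L\le L-W^{\rm far}(w^{(\tau)})\le C_\tau\nu.$$
Thus each point of $Y_2$ has at least $L/C_\tau$ points of $Z$ within hyperbolic distance $R+2$. Each point of $Z$ is that close to at most $C_\tau$ points of $\mathcal N$. Hence $\operatorname{Car}(Y_2)\le C_\tau\operatorname{Car}(Z)/L\le C_\tau$.

There are one or two integers $j\ge0$ with $2^j\Lambda\le L\le2^{j+1}\Lambda$. For each, put $s=\min(1,4t_02^{-j})$, and include in $S_1$ the points
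$$[w^{(\tau s)}]\quad(w\in Y_1),\qquad[w^{(s)}]\quad(w\in Y_2).$$
The set $S_1$ is nonempty. On it, by (10) when $s<1$ and directly when $s=1$,
$$W\ge(1-\alpha)^22^{-j}L\ge(1+6\alpha)m\ell.$$
Since $sL\le8t_0\Lambda$, (11) gives $\operatorname{Car}(S_1)\le C_*\tau\Lambda+C_\tau$. We choose $\tau$ small and then $\epsilon$ small, so that
$$2(t_*+1)\operatorname{Car}(S_1)\le\alpha\ell/2.\tag{12}$$

**The set $S_2$.** Let $L'=\sup W_T$. Put $S_2=\emptyset$ unless $L\le\Lambda$ and $L'\ge16t_*\Lambda$. In that case, set $N_t=L'/(6\sqrt{tT})$ for each level $t<T$, so that $\sum_t1/N_t\le6T/L'$. Define
$$S_2=\bigcup_{t<T}\{w\in\mathcal N_t:\ W_T(w)\ge\Lambda,\ \ \nu(w,3e^{-t})\ge N_t\}.$$

To see that $S_2$ is nonempty, take $z$ with $W_T(z)=L'$. We have $W_{t_*}(z)\le t_*\Lambda\le L'/16$ and $W_{4t}\le4W_t$. So the first level $t'$ with $W_{t'}(z)\ge L'/8$ has $W_{t'}(z)\le L'/2$. Since $\sum_{t<T}\sqrt{t/T}\le1$, some level $t\in[t',T)$ satisfies
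$$3t\,\nu(z,e^{-t})\ge W_{4t}(z)-W_t(z)\ge\tfrac12L'\sqrt{t/T}.$$
Choose $w\in\mathcal N_t$ within $2e^{-t}$ of $z$. Then $\nu(w,3e^{-t})\ge N_t$. Passing from $z$ to $w$ lowers each term of $W_t$ by at most $\min(g(z,\zeta),\log3)$. Therefore $W_T(w)\ge L'/8-2\Lambda\ge\Lambda$, and $w\in S_2$.

**Separation.** Let $S(Z)=S_1\cup S_2$ and fix $w_0\in S(Z)$. Distinct points of $S(Z)$ have $g\le T$, because they lie in $\mathcal N_T$.

At most one point of $S_1$ has $g(w_0,w)>t_*+1$. By (1) and (12), the points of $S_1\setminus\{w_0\}$ contribute at most $T+\alpha\ell/2$ to $\sum_wg(w_0,w)$.

For $S_2$, note that a point of $Z$ is within $3e^{-t}$ of at most $C$ points of $\mathcal N_t$. It follows that
$$\operatorname{Car}(S_2)\le C\operatorname{Car}(Z)\sum_t1/N_t\le CT.$$
Now let $3\le u\le T$, and count the points of $S_2$ within $e^{-u}$ of $w_0$. At most one comes from the levels $t\le u-1$, because the nets are nested. A level $t>u-1$ supplies at most $C\nu(w_0,10e^{-u})/N_t$. Hence
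$$\sum_{w\in S_2\setminus\{w_0\}}g(w_0,w)\le6\operatorname{Car}(S_2)+\int_3^T\Big(1+\frac{CT}{L'}\nu(w_0,10e^{-u})\Big)du\le CT.$$
For small $c_0$, the two contributions total at most $\alpha\ell$. This proves (c), and (a) and (b) were shown above.

Finally, let $Z$ range over the $n$-point multisets in a compact set. The maximizers and the selected points then stay in a compact set, which contains finitely many net points. The potentials and their suprema are continuous in $Z$. The sets of maximizers and the counts $\nu$ are upper semicontinuous. All selection conditions are non-strict, so (d) follows. ∎

## D Proof of Theorem 1

Let $\Theta=G_A$. Throughout, $\epsilon$ is small in terms of $m,\alpha,t_0$.

**Choosing the test points.** For $w\in\mathbb C_+$, let $U_w,V_w$ contain the matched left and right singular vectors of $\Theta(w)$ with singular values at most $\sqrt\epsilon$. Define
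$$\mathcal F=\{w:\ \operatorname{Re}w\,\|U_w^*\Theta'(w)V_w\|\le\epsilon^{1/4}\}.$$
The function $u=\log\det(\epsilon+\Theta(z)^*\Theta(z))$ has oscillation at most $m(\ell+1)$. With pointwise adjoints,
$$\partial\bar\partial u=\epsilon\operatorname{tr}\big[(\epsilon+\Theta^*\Theta)^{-1}\Theta'^*(\epsilon+\Theta\Theta^*)^{-1}\Theta'\big]\ge\frac{\|U_z^*\Theta'(z)V_z\|^2}{4\epsilon}.$$
By Jensen's formula, every disc of radius $r=\epsilon^{1/5}$ contains a point where $(\operatorname{Re}z)^2\partial\bar\partial u\le Cm\ell/r^2$. Such a point belongs to $\mathcal F$. So Lemma 5 applies.

**Defining the map.** Let $\mathcal B=\{f\in H^\infty:\|f-\Theta\|_\infty\le\epsilon\}$. This set is convex, and compact under locally uniform convergence. For $f\in\mathcal B$, the zeros of $\det f$ lie in the compact set $\{\sigma_{\min}(\Theta)\le\epsilon\}$. By the argument principle, there are exactly $n$ of them, and they depend continuously on $f$. Let $S(f)$ be the set selected from these zeros. Dividing $\det f$ by its Blaschke product and using Lemma 5(b), we get
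$$|\det f(w)|\le2^m\epsilon^{(1+6\alpha)m}\qquad(w\in S(f)).\tag{13}$$

By Lemma 5(d), $S(f)$ takes finitely many values $S$, and the sets $\{f:S(f)\subset S\}$ form an open cover of $\mathcal B$. Let $\{\chi_S\}$ be a subordinate partition of unity.

Consider the lossless matrices $A'$ with $\|G_{A'}-\Theta\|_\infty<\epsilon$. They form an open subset of the affine space of skew-Hermitian perturbations of $A$. At each such $A'$, Lemma 3 applies to $S$ and the fixed frames $U_w,V_w$, with $\sigma=2\epsilon^{1/4}$ and $\delta=\epsilon^\alpha$. Smooth selection gives a skew-Hermitian vector field $E_S$, of speed less than $C\epsilon^{-4\alpha}$, along which
$$\operatorname{Re}\big(U_w^*\dot G(w)V_w\big)\succeq\tfrac12I\qquad(w\in S).\tag{14}$$
We take $E_\emptyset=0$.

Given $f\in\mathcal B$, follow the field $\sum_S\chi_S(f)E_S$ from $A$ for time $\eta=\epsilon^{1+5\alpha}$. The length is at most $C\epsilon^{1+\alpha}<\epsilon/2$, so by Lemma 1 the flow exists for that time. Let $\mathcal T(f)$ be the transfer function at the endpoint. The map $\mathcal T:\mathcal B\to\mathcal B$ is continuous. By the Schauder–Tychonoff theorem, it has a fixed point $f$.

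**Examining the fixed point.** Suppose that $w\in S(f)$. Every $S$ with $\chi_S(f)>0$ contains $w$, so (14) holds along the whole path. Since $U_w^*\Theta(w)V_w\succeq0$, we obtain $\operatorname{Re}(U_w^*f(w)V_w)\succeq\frac\eta2I$.

Write $f(w)$ in the full singular bases of $\Theta(w)$. The complementary diagonal block has real part at least $\sqrt\epsilon/2$, and the off-diagonal blocks have norm at most $\epsilon$. Since $\eta\ge16\epsilon^{3/2}$, the whole matrix has real part at least $\eta/4$. Hence
$$|\det f(w)|\ge4^{-m}\epsilon^{(1+5\alpha)m},$$
which contradicts (13). Thus $S(f)$ is empty, and the endpoint of the path satisfies (5). ∎

## E Proofs of Theorem 2 and Corollary 1

We may assume that $\epsilon$ is small in terms of $m$. By Lemma 1 and (3), after rescaling $\epsilon$, it suffices to reach a matrix with $\delta(Z)\ge\epsilon^{Cm}$ by a path of length at most $2\epsilon$.

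Apply Theorem 1 with $\alpha=1/50$ and $t_0=1$, and rename its endpoint $A$. Then $Z=Z(A)$ satisfies $\operatorname{Car}(Z)\le3m\ell$ and $\sup W_T\le Cm\ell$, with $c\ell\le T\le\ell/5$. We now separate the points by perturbing factors, as Marshall and Stray [11] do in the scalar case.

**Forming the cascade.** Partition $Z$ into $N=\lceil6m\ell\rceil$ classes so as to minimize the sum of $h$ over pairs in a common class. Moving one point cannot lower this sum. So, for each point, the sum of $h$ over the other points of its class is at most $1/2$. Each class therefore has $\delta\ge1/2$, even after its points move by $2\epsilon^2$.

Put $A$ in Schur form, with one diagonal block $A_j$ per class. Losslessness implies that each $(A_j,B_j)$ is lossless and that the block in position $(i,j)$, $i<j$, is $-B_iB_j^*$. We will change only the diagonal blocks. Writing $G_j$ for their transfer functions, back substitution gives $G_A=G_1\cdots G_N$. It also shows that the $j$th blocks of $\mathcal O_A$ and $\mathcal R_A$ are $G_1\cdots G_{j-1}\mathcal O_{A_j}$ and $\mathcal R_{A_j}G_{j+1}\cdots G_N$. Hence
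$$\|\operatorname{diag}(E_j)\|_A\le\sum_j\|E_j\|_{A_j}\prod_{i\ne j}\|G_i\|_\infty.\tag{15}$$

**Moving the poles.** For each $\zeta\in Z$ in turn, choose a target within $\epsilon^2$ of $\zeta$ and at distance at least $\epsilon^3$ from all earlier targets. This is possible by area, since at most $Cm\ell$ earlier targets are nearby.

In each block, consider the constant velocities that would carry the points $\zeta$ to their targets in unit time. By Lemma 4 and smooth selection, a field of speed at most $C\epsilon^2$ realizes these velocities with errors less than $\epsilon^4\operatorname{Re}\zeta$. Along its flow, the points stay within $2\epsilon^2$ of their starting positions. Lemma 1 shows that the other hypotheses of Lemma 4 persist, so the flow exists for unit time. By (15), the combined path has length at most
$$CN\epsilon^2(1+C\epsilon^2)^N\le\epsilon.$$

The final points are $\epsilon^3/2$-separated. Each has moved by much less than $e^{-T}$, so the new potential $W_T$ is still at most $Cm\ell$. For distinct final points, $g\le T^{-1}\log(2\epsilon^{-3})\min(g,T)\le C\min(g,T)$. Summing gives $\log(1/\delta)\le Cm\ell$. ∎

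*Proof of Corollary 1.* Scale $G$ to have norm $1/2$. By spectral factorization and inner completion [18, Chapter 13], $G$ is a block of an $m\times m$ rational inner function of degree $n$. Apply Theorem 2 to that function with accuracy $\epsilon/2$, and take the same block. Its residues have rank at most one and are bounded by (4). ∎

## F Proofs of Theorem 3 and Corollary 2

### F.1 The upper bound

Let $\alpha=\min(\gamma/11,1/50)$, and assume that $\epsilon$ is small. Apply Theorem 1 with a large $t_0=t_0(\alpha)$. Rename its endpoint $A$, and put $\theta=G_A$ and $\mu=\epsilon^{1+10\alpha}$.

**Localizing the zeros.** We use Cartan's averaging argument. Fix $z$. On the circle of radius $r\in(\frac14,\frac12)$ about $z$,
$$-\log|\theta|\le(1+9\alpha)\ell+\sum_{\zeta\in Z}\log_+\frac{e^{-t_0}}{|r-\rho(z,\zeta)|}.$$
At most $C\ell$ terms can be nonzero, so the average of the sum over $r$ is at most $Ce^{-t_0}\ell\le\alpha\ell$. Thus $|\theta|\ge\mu$ on one of these circles. Each component $\Omega$ of $\{|\theta|<\mu\}$ therefore has diameter at most $1/2$ and contains at most $C\ell$ zeros.

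If $\|a\|_\infty\le\mu/8$, then $f=\theta+a$ has as many zeros in each component as $\theta$, and none elsewhere. We will choose $a$ so that every zero $\zeta$ of $f$ satisfies
$$\operatorname{Re}\zeta\,|f'(\zeta)|\ge c\mu\ell^{-5/2}.\tag{16}$$
If $\Omega$ contains one zero, then $\theta/\mu$ maps it conformally onto the unit disc. Cauchy's estimate in this coordinate gives $|f'(\zeta)|\ge\frac67|\theta'(\zeta)|$. The Schwarz lemma for the inverse map gives $\operatorname{Re}\zeta\,|\theta'(\zeta)|\ge c\mu$. So (16) holds in such a component for every $a$.

**Building the perturbation.** Let $\Omega_1,\dots,\Omega_N$ be the remaining components. Choose two zeros $w_i,w_i'$ in each, counted with multiplicity, and order the components by decreasing $\operatorname{Re}w_i$. With $s=c/\ell$, define
$$q_i=(1-b_{w_i})(1-b_{w_i'})\prod_{j>i}\big(1-s(1-b_{w_j})\big).$$
The product is a rational version, in the manner of Vinogradov, of the damping factor in Jones' interpolation formula [16].

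On the axis, put $p_j=s(1-s)|1-b_{w_j}|^2$. The $j$th damping factor has modulus $\sqrt{1-p_j}$, and $\sum_ip_i\prod_{j>i}\sqrt{1-p_j}\le2$ by telescoping. Hence $\sum_i|q_i|\le C\ell$ on the axis, and therefore on $\mathbb C_+$. For $z\in\Omega_i$ and $j>i$, we have $\operatorname{Re}(1-b_{w_j}(z))\le Ch(z,w_j)$. So $|q_i|\ge c$ on $\Omega_i$, provided the constant in $s$ is small.

Set $H_{ji}=\sup_{\Omega_j}|q_i|>0$. By subharmonicity, there is $M=C\ell$ that bounds both $\sum_i|q_i|$ and every row sum of $(H_{ji})$. The Perron–Frobenius theorem gives weights $\pi_j>0$ with
$$\sum_j\pi_jH_{ji}\le M\pi_i.\tag{17}$$

**Choosing the coefficients.** As in Bang's lemma [17], we choose all the coefficients by a single maximization. Let $r=\mu/(8M)$. For $|\xi_i|<r$, put $f_\xi=\theta+\sum\xi_iq_i$ and
$$\psi_j(\xi)=\sum_{\zeta\in\Omega_j,\ f_\xi(\zeta)=0}\frac{|\zeta-w_j|^2}{(\operatorname{Re}w_j)^2},\qquad\sigma_j=1-\frac{|\xi_j|^2}{r^2}.$$
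For $K>0$, the function $\sum_j\pi_j(\psi_j+K\log\sigma_j)$ attains its maximum at an interior point $\xi$.

The zeros of $f_\xi$ are simple. To see this, replace $\xi_i$ by $\xi_i+u$. A zero $\zeta_0\in\Omega_j$ of multiplicity $k$ splits into $\zeta_1(u),\dots,\zeta_k(u)$, whose sum is holomorphic in $u$. Their contribution to $\psi_j$ is a harmonic function of $u$ plus a positive multiple of $\sum_p|\zeta_p(u)-\zeta_0|^2$. If $j=i$, this sum has order $|u|^{2/k}$, because $q_i(\zeta_0)\ne0$. Averaging over a small circle in $u$ would contradict maximality if $k\ge2$.

Define $\varrho_j^2=\sum_{\zeta\in\Omega_j}(\operatorname{Re}w_j\,|f_\xi'(\zeta)|)^{-2}$, summing over the zeros. Since $\partial\zeta/\partial\xi_i=-q_i(\zeta)/f_\xi'(\zeta)$,
$$|\partial_i\psi_j|\le C\sqrt\ell\,H_{ji}\varrho_j,\qquad\partial_i\bar\partial_i\psi_j\ge0,\qquad\partial_i\bar\partial_i\psi_i\ge c\varrho_i^2.$$
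Also, $\partial_i\bar\partial_i\log\sigma_i=-(r\sigma_i)^{-2}$. The second-order conditions therefore give $\varrho_j\le C\sqrt K/(r\sigma_j)$ for every $j$.

Choose $i$ with $\sigma_i$ smallest. The first-order condition and (17) give
$$\frac{K|\xi_i|}{r^2\sigma_i}\le C\sqrt\ell\,M\,\frac{\sqrt K}{r\sigma_i}.$$
If $K$ is a large multiple of $\ell^3$, this forces $|\xi_i|\le r/2$. Then all $\sigma_j\ge3/4$, so $\varrho_j\le C\ell^{5/2}/\mu$. This proves (16).

**Returning to the state matrix.** The function $a=\sum\xi_iq_i$ is a linear combination of subproducts of $\theta$ and vanishes at infinity. The same holds for $H=\theta a^*$. Hence $H=\mathcal R_AF$ for a row $F$, and $\|H\|_\infty\le\mu/8$.

Since $1+tH=\det(s-A+tBF)/\det(s-A)$, the path $A-tBF$, $0\le t\le1$, is Hurwitz. Its speed is at most
$$\Big\|\frac{1-\theta}{1+tH}\Big\|_\infty\Big\|\frac H{1+tH}\Big\|_\infty\le\mu.$$
The function
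$$\tilde\theta=\frac{f_\xi}{1+H}=\theta\,\frac{(1+H)^*}{1+H}\tag{18}$$
is a Blaschke product with zero set $Z(A-BF)$, and $\|\tilde\theta-\theta\|_\infty\le\epsilon$. By (16),
$$\delta(Z(A-BF))=\min_\zeta2\operatorname{Re}\zeta\,|\tilde\theta'(\zeta)|\ge c\mu\ell^{-5/2}.$$
Lemma 1 and (3) finish the proof of part (a), after rescaling $\epsilon$. ∎

### F.2 The lower bound

Let $z_j=j-\frac12$, $\theta=\prod_{j\le n}b_{z_j}$ and $\varphi=\theta/b_{z_n}$. Write $T_\varphi$ for multiplication by $\varphi$ on $H^2$, so that $T_\varphi^*k_w=\overline{\varphi(w)}k_w$. We may assume that $\tilde A$ is diagonalizable.

For $w\in Z(\tilde A)$, the normalized kernel $k_w$ lies in the range of $\mathcal R_{\tilde A}$. It is therefore within $2\epsilon$ of $K_\theta=\ker T_\theta^*$, which gives $|\theta(w)|\le2\epsilon$. If $\rho(w,z_n)\ge1/2$, then $|\varphi(w)|\le4\epsilon$. Otherwise, $\rho(w,z_j)\le5/6$ whenever $z_j\ge z_n/2$, so $|\varphi(w)|\le(5/6)^{n/2-1}$.

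We have $T_\varphi^*\mathcal R_{\tilde A}r=\mathcal R_{\tilde A}(rM)$, where $M$ has the eigenvectors of $\tilde A$ and the eigenvalues $\overline{\varphi(w)}$. The operator $T_\varphi^*$ preserves the norm of $\varphi k_{z_n}\in K_\theta$. Choosing $r$ so that $\mathcal R_Ar$ is this function gives
$$\frac13\le\frac{1-\epsilon}{1+\epsilon}\le\|M\|\le\kappa_{\rm eig}(\tilde A)\max_{w\in Z(\tilde A)}|\varphi(w)|.$$
Part (b) follows. ∎

*Proof of Corollary 2.* Apply part (a) to $(A_H+\frac12I,\sqrt2B_H)$. Evaluation at $s=\frac12+i\omega$ has norm $1$ on $H^2$, so the last inequality in (6) gives the claim. ∎

## G Proof of Theorem 4

**Reduction to a Blaschke determinant.** We follow Frostman's argument. For $|a|=\epsilon$, the function $\Theta_a=(\Theta-a)(I-\bar a\Theta)^{-1}$ is inner and within $4\epsilon$ of $\Theta$. The average over $a$ of $\log|\det\Theta_a(z)|$ is $\sum_i\log\max(|\mu_i(z)|,\epsilon)$, where the $\mu_i(z)$ are the eigenvalues of $\Theta(z)$. This function is bounded and has radial limit $0$ almost everywhere. So, for some $a$, the circular means of $\log|\det\Theta_a|$ tend to $0$. We may therefore assume that $\det\Theta$ is a Blaschke product.

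**Passing to the limit.** Remove the zeros of $\det\Theta$ one at a time, as in (7), to write $\Theta=\Theta_n\Psi_n$. Here $\Theta_n$ is rational inner, and $\Psi_n$ is inner with $\Psi_n(0)\succeq0$. Since $\det\Psi_n(0)\to1$, we have $\Theta_n\to\Theta$ locally uniformly. Also, $|\det\Theta_n|\ge|\det\Theta|$.

After a conformal change of variable, Theorem 1 gives rational inner functions $\tilde\Theta_n$ within $\epsilon$ of $\Theta_n$ whose zero sets $Z_n$ satisfy $\operatorname{Car}(Z_n)\le C_m\ell$. For $m=1$, we can instead use (18), with $\epsilon$ rescaled, to get $\delta(Z_n)\ge c_\gamma\epsilon^{1+\gamma}$. This also bounds $\operatorname{Car}(Z_n)$ uniformly. A subsequence converges locally uniformly to a contractive function $\tilde\Theta$ within $\epsilon$ of $\Theta$.

It remains to show that no zero mass escapes to the boundary. Every $Z_n$ lies in $\mathcal D=\{|\det\Theta|\le\epsilon\}$. Let $O_r$ be the union of the open arcs with center $z/|z|$ and length $1-|z|$, over $z\in\mathcal D$ with $|z|>r$. Since $|\det\Theta|$ has nontangential limit $1$ almost everywhere, $|O_r|\to0$ as $r\to1$. Applying the Carleson bound on each component of $O_r$ gives
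$$\sum_{\zeta\in Z_n,\ |\zeta|>r}(1-|\zeta|)\le C\operatorname{Car}(Z_n)\,|O_r|.$$
The tails of the products $\det\tilde\Theta_n$ are thus uniformly small, so $\det\tilde\Theta$ is a Blaschke product. A contraction with unimodular determinant is unitary, so $\tilde\Theta$ is inner. The bounds on $\operatorname{Car}$ and $\delta$ pass to the limit by Hurwitz's theorem. Rescaling $\epsilon$ gives both existence statements.

**Optimality.** Let $n\ge\ell$, and let $\tilde\theta$ be a Blaschke product within $\epsilon$ of $z^n$, with $\epsilon$ small. By Rouché's theorem it has a zero $\zeta$, and $|\zeta|^n\le\epsilon$. The Schwarz–Pick lemma for $(\tilde\theta-z^n)/\epsilon$ gives
$$\delta(Z)\le(1-|\zeta|^2)|\tilde\theta'(\zeta)|\le\epsilon+n|\zeta|^{n-1}(1-|\zeta|^2)\le C\epsilon\log(1/\epsilon).$$
Hence no exponent below $1$ is possible. ∎
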